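# Deterministic Probability Estimation from Partial Label Views: The Optimal Trade-off between Queries and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of one label among $k$ can be estimated by combining regressors that each see only part of the label. Their errors add up, so the regret of the combination can far exceed their average regret. Langford (COLT 2010) asked for a reduction with $O(\log k)$ computation and a constant regret ratio, or a proof that no deterministic one exists. We give that proof for reductions whose training examples do not depend on the learned predictions, and we determine the whole trade-off. For every query budget $m$ above a constant multiple of $\log k$, the best ratio of a deterministic decoder is $\Theta(1+(\log k)^2/m)$. The lower bound allows adaptive queries, nonlinear decoding, real-valued targets and unlimited randomized training. An explicit reduction matches it up to a constant factor.

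## 1 Introduction

Conditional probability estimation asks for the probability of a label $y\in[k]$ given an input $x$. In language modeling and advertising, $k$ is too large to visit every label. A standard remedy is to train regressors on *partial views* of the label and to combine a few of them at prediction time. For example, one regressor may predict the first bit of the label, another the second bit given the first, and so on.

Zhi et al. [1] proved a related bound in their study of partially-typed entity annotations. If $N$ partial views jointly determine the full annotation, then the full error lies between the average and the sum of the $N$ partial errors. The two ends differ by a factor $N$. When the views can be designed, it is natural to ask what it costs to remove this factor.

For probability estimation, this is an open problem of Langford [2]. The conditional probability tree reads $\log_2k$ regressors and multiplies their average squared-loss regret by $(\log_2k)^2$ [3]. Probabilistic error-correcting output codes (PECOC) have ratio $4$ but read about $k$ regressors [4]. The interpolation in [3] needs $k^{\Omega(1)}$ queries for a constant ratio. Langford asked for $O(\log k)$ computation together with a constant ratio or, alternatively, for a proof that no deterministic reduction achieves both.

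This paper makes two contributions.

- **Impossibility.** Every reduction whose decoder is deterministic and makes $m$ queries has ratio $\Omega((\log k)^2/m)$. This settles Langford's problem by its negative alternative, in the model stated in Section 2.1.
- **A matching reduction.** We attain ratio $O(1+(\log k)^2/m)$. The optimal ratio with logarithmically many queries is therefore $\Theta(\log k)$, and a constant ratio takes $\Theta(\log^2k)$ queries.

## 2 Partial View Analysis

We describe the model, recall how partial errors accumulate along a chain of views, and then show that they accumulate for every system of views.

### 2.1 Problem Setting

A *reduction* consists of a trainer and a decoder. The *trainer* turns an example $(x,y)$ into a finite sequence of regression examples $(s,v)$ with $v\in[0,1]$. We call the regression input $s$ a *node*. Following [2], one example is drawn uniformly from the sequence. The trainer thus specifies a random pair $(s,v)$ for each $(x,y)$, and we allow this pair to have any law.

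An *oracle* is a function $B$ from nodes to $[0,1]$. Given $(x,y)$, the *decoder* queries $B$, possibly adaptively, and returns $\hat p(y\mid x)$. The reduction has *ratio* $C$ if, for every distribution of $(x,y)$ and every oracle,

$$
\mathbb E\big(\hat p(y\mid x)-p(y\mid x)\big)^2\;\le\;C\,\mathbb E\big(B(s)-\mathbb E[v\mid s]\big)^2. \tag{1}
$$

For a randomized decoder, the left side also averages over its coins.

The trainer does not read the oracle's predictions, just as in the tree and PECOC reductions. Some such convention is necessary. A trainer that reads $B(s)$ and presents whichever of $0$ and $1$ is farther from it gives every oracle regret at least $1/4$, which makes (1) vacuous. Multi-stage trainers, which read only previously fitted regressors [5], form a different model that we do not treat.

It suffices to work with one fixed $x$. The lower bound uses distributions concentrated on one input, and the upper bound includes $x$ in the node and integrates over it. We write $p$ for the label distribution, and $\mathrm{err}(p,B)$ and $\mathrm{reg}(p,B)$ for the two expectations in (1).

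Let $w_s(z)$ be the probability that label $z$ produces node $s$, and let $v_s(z)\in[0,1]$ be the mean target in that event. Then $\sum_sw_s(z)\le1$. Write $\langle a,f\rangle=\sum_za_zf(z)$. The mass and the mean of a node are

$$
W_s(p)=\langle p,w_s\rangle,\qquad \mu_s(p)=\frac{\langle p,w_sv_s\rangle}{W_s(p)}\quad\text{if }W_s(p)>0 .
$$

Such a node contributes $W_s(p)(B(s)-\mu_s(p))^2$ to the regret.

### 2.2 Chains of Partial Views

Fix a label $y$ with $p_y>0$ and a sequence of $N$ views that jointly determine the label. Let $P_i$ be the mass of the labels that agree with $y$ on the first $i$ views, so that $P_N=p_y$. Put $\delta_i=1-P_i/P_{i-1}$. Given estimates $\hat\delta_i\in[0,1]$, set $\hat P_i=\hat P_{i-1}(1-\hat\delta_i)$. Since

$$
\hat P_i-P_i=(\hat P_{i-1}-P_{i-1})(1-\hat\delta_i)+P_{i-1}(\delta_i-\hat\delta_i),
$$

we obtain

$$
|\hat P_N-P_N|\le|\hat P_0-P_0|+\sum_{i=1}^NP_{i-1}|\hat\delta_i-\delta_i|. \tag{2}
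$$

The same bound holds for every initial part of the chain. It is the counterpart for probabilities of the sum bound in [1], and a variant of Lemma 2 in [3].

### 2.3 Limits of Deterministic Decoding

**Theorem 1.** *Let $k\ge2^{12}$ and $T=\lfloor\log_2k\rfloor$. If a reduction has ratio $C$, and its decoder makes at most $m$ queries and uses at most $r$ random bits, then*

$$
C\ge\frac{T^2}{768\cdot2^r\,m}.
$$

*In particular, every deterministic reduction with $O(\log k)$ computation has $C=\Omega(\log k)$.*

The proof rests on a lemma about the trainer alone. It provides a distribution and a direction in which one label's probability changes while every individual node barely moves.

**Lemma 1.** *For every trainer there are a label $y$, a distribution $p$ and a vector $h\in\mathbb R^k$ such that:*

1. *$\sum_zh_z=1$, and $h$ vanishes outside the support of $p$;*
2. *$p_y\ge1/2$ and $|h_y|\le3/T$;*
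3. *for every node with $W_s(p)>0$, the function $\varphi_s=w_s\,(v_s-\mu_s(p))$ satisfies*

$$
\langle h,\varphi_s\rangle^2\le\frac{24\,W_s(p)}{T^2}.
$$

*Proof.* **Step 1: a reference distribution.** For a distribution $\pi$ and $t=0,\dots,T-1$, let

$$
H_t(\pi)=\{s:W_s(\pi)>2^{-t}\},\qquad V_t(\pi)=\operatorname{span}\big(\{\mathbf 1\}\cup\{w_s,\,w_sv_s:s\in H_t(\pi)\}\big)\subseteq\mathbb R^k .
$$

Each $H_t(\pi)$ is finite. Summing a geometric series for each node gives $\sum_t2^{-t}|H_t(\pi)|\le\sum_s2W_s(\pi)\le2$. Hence

$$
\sum_t2^{-t}\dim V_t(\pi)\le6. \tag{3}
$$

Define, with values in $[0,\infty]$,

$$
\lambda_t(\pi,z)=\sup_{f\in V_t(\pi)}\big\{2f(z)-\langle\pi,f^2\rangle\big\},\qquad g(\pi,z)=\sum_t2^{-t}\lambda_t(\pi,z).
$$

If $\pi_z>0$, then $\lambda_t(\pi,z)=\sum_ib_i(z)^2$, where $(b_i)$ is an orthonormal basis of the image of $V_t(\pi)$ in $L^2(\pi)$. The $\pi$-average of $\lambda_t(\pi,\cdot)$ over the support of $\pi$ is therefore at most $\dim V_t(\pi)$. By (3), some $z$ in that support has $g(\pi,z)\le6$.

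The inequality defining $H_t$ is strict, so $V_t(\pi)\subseteq V_t(\pi')$ for all $\pi'$ near $\pi$. Thus $\lambda_t(\cdot,z)$ is lower semicontinuous, and the set $F_z=\{\pi:g(\pi,z)\le6\}$ is closed.

The Knaster–Kuratowski–Mazurkiewicz lemma [6] states that closed subsets $F_1,\dots,F_k$ of the simplex have a common point if every $\pi$ belongs to some $F_z$ with $\pi_z>0$. Fix such a common point $\pi$ and drop it from the notation. Then

$$
\sum_t2^{-t}\lambda_t(z)\le6\qquad\text{for every label }z. \tag{4}
$$

Choose $y$ with $\pi_y\le1/k$.

**Step 2: the distribution $p$.** All $\lambda_t(z)$ are finite, so $\langle\pi,f^2\rangle>0$ for every nonzero $f\in V_t$. Let $(b_i)$ be an orthonormal basis of $V_t$ in this inner product, and put $G_t(z,z')=\sum_ib_i(z)b_i(z')$. Then

$$
\langle\pi,G_t(z,\cdot)^2\rangle=\lambda_t(z),\qquad |G_t(z,y)|\le\tfrac12\big(\lambda_t(z)+\lambda_t(y)\big).
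$$

For a distribution $p$, let $f_t=\sum_zp_zG_t(z,\cdot)$. This function satisfies

$$
\langle\pi,f_tf\rangle=\langle p,f\rangle\qquad\text{for all }f\in V_t. \tag{5}
$$

Convexity and (4) give

$$
\sum_t2^{-t}\langle\pi,f_t^2\rangle\le6,\qquad\sum_t2^{-t}|f_t(y)|\le6. \tag{6}
$$

Define $\nu_z=\pi_z\sum_t2^{-t}f_t(z)^2$. Its total mass $|\nu|$ is at most $6$. With $\mathbf e_y$ the point mass at $y$, the map

$$
p\longmapsto\frac{\nu}{12}+\Big(1-\frac{|\nu|}{12}\Big)\mathbf e_y
$$

is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $p$. For this $p$ we have $p_y\ge1/2$ and $\nu\le12p$.

**Step 3: the direction.** Put $h_z=\frac{\pi_z}{T}\sum_tf_t(z)$. Taking $f=\mathbf 1$ in (5) gives $\sum_zh_z=1$. If $h_z\ne0$, then $\nu_z>0$ and hence $p_z>0$. By (6),

$$
|h_y|\le\frac{6\cdot2^{T-1}}{kT}\le\frac3T .
$$

This proves the first two claims.

Fix a node with $W_s(p)>0$. If $s\in H_t$, then $\varphi_s\in V_t$, and (5) gives $\langle\pi,f_t\varphi_s\rangle=\langle p,\varphi_s\rangle=0$. Only the indices in $U=\{t:2^tW_s(\pi)\le1\}$ remain. Since $|\varphi_s|\le w_s$, two applications of Cauchy–Schwarz give

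$$
\begin{aligned}
T\,|\langle h,\varphi_s\rangle|
&\le\sum_{t\in U}\sqrt{2^tW_s(\pi)}\,\sqrt{2^{-t}\langle\pi,f_t^2w_s\rangle}\\
&\le\Big(\sum_{t\in U}2^tW_s(\pi)\Big)^{1/2}\langle\nu,w_s\rangle^{1/2}
\;\le\;\sqrt{2\cdot12\,W_s(p)} .
\end{aligned}
$$

This is the third claim. ∎

*Proof of Theorem 1.* Take $y,p,h$ from Lemma 1, and let $B_0$ be an oracle with zero regret under $p$. Since $p_y>0$, inequality (1) forces the decoder to return exactly $p_y$ on $y$ and $B_0$, whatever its coins are. Let $Q$ be the set of nodes queried in these runs. Then $|Q|\le2^rm$.

For small $\eta>0$, the vector $q=(1-\eta)p+\eta h$ is a distribution with the same support as $p$. Let $B$ equal $B_0$ on $Q$ and the true conditional mean under $q$ elsewhere. The decoder sees the same answers as before and again returns $p_y$. Since $T\ge12$, as $\eta\to0$ we have

$$
\mathrm{err}(q,B)\ge q_y\,\eta^2(p_y-h_y)^2\ge(1-o(1))\frac{\eta^2}{32}.
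$$

Only nodes of $Q$ with positive mass contribute to the regret. For each of them,

$$
W_s(q)\big(\mu_s(q)-\mu_s(p)\big)^2=\frac{\langle q,\varphi_s\rangle^2}{W_s(q)}=\frac{\eta^2\langle h,\varphi_s\rangle^2}{W_s(q)}\le(1+o(1))\frac{24\eta^2}{T^2}.
$$

Inserting both bounds in (1) and letting $\eta\to0$ gives $1/32\le24C|Q|/T^2$. ∎

The argument fixes the decoder's transcript and then moves the true distribution. It therefore needs no regularity of the decoder.

### 2.4 Connection to Existing Methods

The binary tree of [3] illustrates Lemma 1. Put mass $1/2$ on $y$ and spread the rest equally over the $T$ subtrees that hang off its path. Moving mass $\eta$ from these subtrees to $y$ shifts each mean on the path by order $\eta/T$. Each of these nodes has mass of order $1/T$, so it registers regret of order $\eta^2/T^3$.

This is a factor $T$ below what Lemma 1 permits. The factor is recovered by keeping the examples on $y$'s side of each node with probability only $1/T$. The node then has mass of order $1/T^2$, and its mean shifts by order $\eta$. However, the right thinning rate depends on the unknown distribution, and training every rate at every level would lose a factor $\log T$. The next section avoids this loss by sharing the larger rates among blocks of levels.

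## 3 A Matching Reduction

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $k\ge2$ and $m\ge c_0\log_2k$, an explicit reduction has a deterministic decoder with at most $m$ queries and ratio at most*

$$
c_0\Big(1+\frac{(\log_2k)^2}{m}\Big).
$$

*Its trainer can either emit one random example or deterministically emit $(\log k)^{O(1)}$ examples.*

We first build estimators for one bit and for a block of bits, and then assemble them into chains.

### 3.1 Building Blocks

A trainer's probabilities may sum to less than one. The remainder goes to a dummy node, whose nonnegative regret we ignore. We compose schemes in three ways.

- A scheme may be applied to a function of the label.
- The trainer may select a scheme at random and record the selection in the node name. The regret is then the corresponding weighted sum.
- A scheme may be *conditioned* on a function $G$ of the label by recording $G(z)$ in the node name. The regret is then $\sum_a\Pr[G=a]\rho_a$, where $\rho_a$ is the regret of copy $a$ under the conditional distribution. The decoder for $y$ uses copy $G(y)$.

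We also use two elementary facts. Call $a,b\ge0$ *close* if $a\le2b$ and $b\le2a$.

**(F1)** If $a$ and $b$ are not close, then $\max(a,b)\le2|a-b|$.

**(F2)** If at least three quarters of the indices in $[M]$ are designated good, then for every real $a$,

$$
\big(\operatorname{median}_ia_i-a\big)^2\le\frac4M\sum_{i\text{ good}}(a_i-a)^2 .
$$

Indeed, at least $M/2$ values are as far from $a$ as the median is, and at least $M/4$ of those have good indices.

In the next two lemmas, $q$ is the label distribution, $y$ is a label with $q_y>0$, $\delta=1-q_y$, and $\rho$ is the regret of the scheme.

**Lemma 2 (one bit).** *For every scale $\kappa\in(0,1]$, there is a one-query scheme on $\{0,1\}$ that returns $\hat\delta\in[0,\kappa]$ with*

$$
\max(\delta,\kappa)\,\big(\hat\delta-\min(\delta,\kappa)\big)^2\le32\kappa^2\rho .
$$

*Proof.* The trainer draws a node $s\in\{0,1\}$ uniformly. If the label differs from $s$, it emits $(s,1)$. Otherwise it emits $(s,0)$ with probability $\kappa$. Node $y$ has mass $(\delta+\kappa(1-\delta))/2\ge\max(\delta,\kappa)/2$ and mean

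$$
\psi(\delta)=\frac{\delta}{\delta+\kappa(1-\delta)} .
$$

The function $\psi$ is increasing, and $\psi'\ge1/(4\kappa)$ on $[0,\kappa]$. Return $\hat\delta=\psi^{-1}(\min\{B(y),\psi(\kappa)\})$. Then $|\hat\delta-\min(\delta,\kappa)|\le4\kappa|B(y)-\psi(\delta)|$, which gives the claim. ∎

**Lemma 3 (one block).** *There is an absolute constant $A$ with the following property. For every power of two $n$ and every $\kappa\in(0,1]$, there is a scheme on $\{0,1\}^n$ whose deterministic decoder makes at most $2^{11}n^{10}$ queries and returns $\hat\delta\in[0,\kappa]$ and a flag, such that:*

1. *if $\delta\le\kappa$, then $(\hat\delta-\delta)^2\le A\kappa\rho$;*
2. *if the flag is up, then $\kappa\le A(\delta+\rho)$;*
3. *if the flag is down and $\delta>\kappa$, then $\delta\le A\rho$.*

*Proof.* Put $\varepsilon=1/(2n^2)$, and let $\mathbb F$ be the field with $M=32n^5$ elements. Read a label $z$ as a polynomial of degree less than $n$ with coefficients in $\{0,1\}$. For $e\in\mathbb F$, let

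$$
\gamma_e=q\{z\ne y:z(e)=y(e)\},\qquad\alpha_e=q\{z:z(e)\ne y(e)\}=\delta-\gamma_e .
$$

Distinct polynomials agree at fewer than $n$ points, so the average of $\gamma_e$ is at most $n\delta/M=\varepsilon^2\delta/8$. Call $e$ good if $\gamma_e\le\varepsilon^2\delta/2$. At least three quarters of all $e$ are good.

**Trainer.** Draw $e$ uniformly and do one of the following.

- With probability $1/2$, draw one of the $M$ linear maps $\chi:\mathbb F\to\mathbb F_2$ uniformly. Apply Lemma 2 at scale $\kappa$ to the bit $\chi(z(e))$.
- Otherwise, draw $t\in[n]$ uniformly, and draw one of the two scales $\varepsilon\kappa$ and $1$ uniformly. Apply Lemma 2 at that scale to the bit $z_t$, conditioned on $(z(e),z_1,\dots,z_{t-1})$.

Let $\delta_{e,\chi}$ be the probability that $\chi(z(e))\ne\chi(y(e))$. Then $\delta_{e,\chi}\le\delta$, and its average over $\chi$ is $\alpha_e/2$.

**Decoder.** Compute all $\hat\delta_{e,\chi}$. Raise the flag if at least one eighth of them are at least $\kappa/8$. For each $e$, put

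$$
\hat\alpha_e=\min\{\kappa,\;2\operatorname{avg}_\chi\hat\delta_{e,\chi}\},\qquad\hat P_0=1-\hat\alpha_e .
$$

Estimate the $n$ conditional bit disagreements, using scale $\kappa'=\varepsilon\kappa$ if $\hat P_0\ge\varepsilon$ and $\kappa'=1$ otherwise. Set $\hat q_e=\hat P_0\prod_t(1-\hat\delta_t)$. Return $\hat\delta=\min\{\kappa,\,1-\operatorname{median}_e\hat q_e\}$. This takes $M(M+n)\le2^{11}n^{10}$ queries.

**Claim 1.** Suppose $\delta\le\kappa$, fix a good $e$, and let $P_0=1-\alpha_e$. Writing $\rho_{e,\chi}$ for the regrets of the first kind of scheme, Lemma 2 gives

$$
(\hat P_0-P_0)^2\le128\,\kappa\operatorname{avg}_\chi\rho_{e,\chi}.
$$

If $\hat P_0$ and $P_0$ are not close, then (F1) gives $|\hat q_e-q_y|\le\max(\hat P_0,P_0)\le2|\hat P_0-P_0|$.

Suppose they are close, and use the notation of Section 2.2 for the $n$ bits. If $\hat P_0\ge\varepsilon$, then $P_0\ge\varepsilon/2$, so every $\delta_t\le\gamma_e/P_0\le\varepsilon\kappa$. If $\hat P_0<\varepsilon$, then $P_0\le2\varepsilon$ and $\kappa\ge\hat\alpha_e>1/2$. In both cases $\delta_t\le\kappa'$ and $\kappa'P_{t-1}\le4\varepsilon\kappa$. With $\rho_t$ the regret of the copy used at bit $t$, Lemma 2 and Cauchy–Schwarz give

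$$
\Big(\sum_tP_{t-1}|\hat\delta_t-\delta_t|\Big)^2\le128\,n\varepsilon\kappa\sum_tP_{t-1}\rho_t=64\,\kappa\operatorname{avg}_tP_{t-1}\rho_t .
$$

By (2), in every case $(\hat q_e-q_y)^2$ is $O(\kappa)$ times the regret conditional on the trainer drawing $e$. Claim 1 follows from (F2), since clipping at $\kappa\ge\delta$ cannot increase the error.

**Claim 2.** There is nothing to prove if $\delta\ge\kappa/16$. Otherwise, a raised flag means that at least one eighth of the estimates $\hat\delta_{e,\chi}$ err by at least $\kappa/16$. By Lemma 2, each of these has $\rho_{e,\chi}\ge2^{-13}\kappa$. Hence $\kappa\le2^{17}\rho$.

**Claim 3.** The numbers $\delta_{e,\chi}$ lie in $[0,\delta]$ and have average at least $7\delta/16$. So at least a quarter of them are at least $\delta/4$. If the flag is down, at least one eighth of all pairs therefore have both $\delta_{e,\chi}\ge\delta/4>\kappa/4$ and $\hat\delta_{e,\chi}<\kappa/8$. By Lemma 2, each of these has $\rho_{e,\chi}\ge2^{-13}\delta$. Hence $\delta\le2^{17}\rho$. ∎

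### 3.2 The Reduction

Write labels as $d$-bit strings, where $d\ge2$ is the least power of two that suffices. Let $L\le d$ be a power of two. We use $L$ chains, each of which determines the label.

**Chains.** Put $n_j=d/2^j$. Choose $J$ so that $n_J$ is the least power of two that is at least $\max(d^{1/10},\log_2d)$. For $0\le j\le J$, read a label as a polynomial with $2^j$ coefficients in the field of size $2^{n_j}\ge L$. Fix $L$ distinct points of that field, and let $Z_{j,e}(z)$ be the value at the $e$-th point. Chain $e$ is the bit string

$$
Z_{J,e}(z),\;Z_{J-1,e}(z),\;\dots,\;Z_{0,e}(z)=z .
$$

We call the $n_j$ positions of $Z_{j,e}$ *stage $j$*.

**Parameters.** Each stage has a leaf length $g_j$, a mass allowance $\tau_j$ and a weight $\omega_j$. Let $\sigma_j$ be the least power of two that is at least $(j+1)^2$. Set

$$
g_j=2^{\lfloor j/10\rfloor},\qquad\tau_j=\frac{16\,\sigma_j2^j}{L},\qquad\omega_j=\frac1{4\sigma_j}\qquad(j<J),
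$$

and $g_J=n_J$, $\tau_J=1$, $\omega_J=1/2$. Then $g_j\le n_j$ and $\sum_j\omega_j\le1$. Put $N_j=n_j/g_j$. The parameters satisfy

$$
\sum_jN_jg_j^{10}\le n_J^{10}+d\sum_{j\ge0}2^{-j/10}=O(d), \tag{7}
$$

$$
\Gamma:=\sum_j\frac{\tau_jN_j}{\omega_j}=2+\frac{64d}{L}\sum_{j<J}\frac{\sigma_j^2}{g_j}=O(d/L). \tag{8}
$$

**Intervals.** Cut stage $j$ into $N_j$ consecutive leaves of length $g_j$, and form the complete binary tree of intervals above them. Let $K=2^{10}$. An interval $I$ of height $a$ has *size* $u(I)=K^a\tau_j/N_j$. The root has size at least $\tau_j$, and every size is at least $d^{-2}$. For $b\in\{0,\dots,2\log_2d\}$, put

$$
\kappa(I,b)=\min\{1,\;2^{b+2}u(I)\}.
$$

This scale equals $1$ at the largest $b$.

**Trainer.** Select the triple $(e,I,b)$, with $I$ in stage $j$, with probability

$$
\frac1L\cdot\frac{\omega_j}{2N_j}\cdot2^{-b-1}. \tag{9}
$$

Apply Lemma 3 at scale $\kappa(I,b)$ to the bits of chain $e$ in $I$, conditioned on all earlier bits of that chain.

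**Decoder.** Fix $y$ and a chain. Let $P_t$ be the mass of the labels that agree with $y$ on the first $t$ bits of the chain. The decoder computes estimates $\hat P_t$, starting from $\hat P_0=1$.

To *call* an interval $I=(t,t']$, it takes the largest available $b$ with $\hat P_t\le2^{-b}$ and runs the decoder of Lemma 3 for $(e,I,b)$.

The stages are processed in chain order. Within stage $j$, the decoder keeps a list of intervals that partitions an initial part of the stage, together with estimates at their endpoints. The list starts empty, and the following steps repeat until the stage ends.

1. Call the next leaf $I$.
2. While the last call has its flag up, has scale below $1$, and has $u(I)<\tau_j$, do the following. Replace $I$ by its parent, delete the listed intervals inside the new $I$, and call it.
3. Append $I=(t,t']$ to the list and set $\hat P_{t'}=\hat P_t(1-\hat\delta)$.
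4. If the listed sizes sum to more than $(1+2KA)\tau_j$, *skip* the rest of the stage by copying $\hat P_{t'}$ to its end.

Step 2 is well defined. The root is never replaced. A listed interval does not contain the current leaf, so it lies either inside the new parent or entirely before it. An estimate at the parent's left endpoint is therefore available.

The output of the chain is the minimum of all estimates it ever computed, including deleted ones. The decoder returns the median of the $L$ outputs.

*Proof of Theorem 2.* We show that this reduction makes $O(Ld)$ queries and has ratio $O(d/L)$.

**Queries.** Every called interval of stage $j$ has size at most $K\tau_j$. By step 4, the list always satisfies

$$
\sum_{I\text{ listed}}u(I)\le(1+2KA+K)\,\tau_j . \tag{10}
$$

No interval is called twice, because each round begins at a leaf outside all previously called intervals. Every called interval lies inside an interval of the final list. By Lemma 3, calling an interval $I$ of height $a$ and all its descendants costs

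$$
O(g_j^{10}K^a)=O\big(g_j^{10}N_j\,u(I)/\tau_j\big)
$$

queries. By (10), the stage costs $O(N_jg_j^{10})$. By (7), the $L$ chains cost $O(Ld)$ for every oracle.

**Good chains.** Fix $y$ with $p_y>0$. Call chain $e$ good for $y$ if

$$
p\{z\ne y:Z_{j+1,e}(z)=Z_{j+1,e}(y)\}\le\tau_j\qquad\text{for all }j<J .
$$

The left side has average at most $2^{j+1}/L$ over $e$. By Markov's inequality, the fraction of chains that are not good is at most $\sum_j1/(8\sigma_j)<1/4$. In a good chain, $P_t$ decreases by at most $\tau_j$ during stage $j$. This also holds for $j=J$, since $\tau_J=1$.

**Error of a good chain.** For $I=(t,t']$, write $P_I=P_t$, $\Delta_I=P_t-P_{t'}$ and $\delta_I=\Delta_I/P_I$. Let $\varrho_{I,b}$ be $P_I$ times the regret of the copy of $(e,I,b)$ named by the prefix of $y$. Define

$$
S_j=S_{e,j}(y)=\sum_{I\text{ in stage }j}\;\;\sum_{b:\,P_I\le2^{1-b}}\varrho_{I,b}.
$$

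We claim that there is an absolute constant $c$ with the following property. If all estimates computed before $\hat P_t$ are close to their true values, then

$$
|\hat P_t-P_t|\le E:=c\sum_j\sqrt{\tau_jS_j}. \tag{11}
$$

Under this hypothesis, every call made so far, with $\kappa=\kappa(I,b)$, satisfies

$$
P_I\le2^{1-b},\qquad P_I\kappa\le8u(I),\qquad\text{and}\qquad P_I\kappa>u(I)\ \text{ if }\kappa<1. \tag{12}
$$

For the last statement, $\kappa<1$ implies that $b$ is not the largest index. The estimate used therefore exceeded $2^{-b-1}$, and $P_I>2^{-b-2}$. The first statement shows that each call is counted in $S_j$.

The estimate $\hat P_t$ is a product over the final lists of the earlier stages and the current list, with factor $1$ on skipped parts. We bound the three kinds of terms that stage $j$ contributes to (2).

*Listed intervals with $\delta_I\le\kappa$.* By Lemma 3(1) and (12),

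$$
P_I|\hat\delta_I-\delta_I|\le\sqrt{8A\,u(I)\varrho_{I,b}} .
$$

By (10) and Cauchy–Schwarz, these terms sum to $O(\sqrt{\tau_jS_j})$.

*Listed intervals with $\delta_I>\kappa$.* Here $\kappa<1$, and (12) gives $u(I)<P_I\kappa<\Delta_I\le\tau_j$. So step 2 can only have stopped because the flag was down. Lemma 3(3) then gives

$$
P_I|\hat\delta_I-\delta_I|\le\Delta_I\le A\varrho_{I,b}.
$$

These terms sum to at most $\min(\tau_j,AS_j)\le\sqrt{A\tau_jS_j}$.

*A skipped part.* It contributes at most $\tau_j$. Every listed non-leaf $I$ has a child $I'$ whose call raised the flag at a scale below $1$, with some index $b'$. By (12) and Lemma 3(2),

$$
u(I)=Ku(I')\le KA(\Delta_{I'}+\varrho_{I',b'}).
$$

These children are disjoint, and the listed leaves have total size at most $\tau_j$. The listed sizes therefore sum to at most $\tau_j+KA(\tau_j+S_j)$. A skip thus forces $S_j>\tau_j$, so its contribution is at most $\sqrt{\tau_jS_j}$.

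This proves (11). If all estimates are close to their true values, then each is at least $p_y-E$ and the last is at most $p_y+E$. Their minimum is within $E$ of $p_y$.

Otherwise, let $\hat P_t$ be the first estimate that is not close. It satisfies (11). Both $p_y$ and the chain's output lie in $[0,\max(P_t,\hat P_t)]$, so by (F1) they differ by at most $2E$.

**Averaging.** By (F2) and Cauchy–Schwarz,

$$
(\hat p_y-p_y)^2\le16c^2\,\Gamma\sum_{e,j}\frac{\omega_j}{LN_j}S_{e,j}(y). \tag{13}
$$

Let $\mathrm{reg}_{e,I,b}$ be the regret of the conditioned scheme $(e,I,b)$, which is the sum of $\varrho_{I,b}$ over all prefixes. A label drawn from $p$ has a given prefix with probability $P_I$. That prefix is counted in $S_{e,j}$ with index $b$ only if $P_I\le2^{1-b}$. Hence

$$
\sum_yp_yS_{e,j}(y)\le\sum_{I\text{ in stage }j}\sum_b2^{1-b}\,\mathrm{reg}_{e,I,b}.
$$

Averaging (13) over $y$ and comparing with (9) gives

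$$
\mathrm{err}(p,B)\le128c^2\,\Gamma\,\mathrm{reg}(p,B).
$$

By (8), the ratio is $O(d/L)$. Taking the largest power of two $L\le d$ that fits the query budget gives ratio $O(1+d^2/m)$.

**Deterministic training.** The trainer makes a bounded number of random choices. Apart from the dummy outcome, each probability involved is a power of two and is at least $d^{-O(1)}$. So $O(\log d)$ fair bits suffice. Emitting one example for each value of these bits gives a deterministic trainer with $d^{O(1)}$ examples and the same induced distribution. ∎

### 3.3 Performance Comparison

Every reduction has $C\ge1/4$. To see this, take an oracle with zero regret for the uniform distribution on two labels, and let the truth be a point mass on one of them. The error is $1/4$ and the regret is at most $1$. Together with Theorems 1 and 2, this gives the full trade-off.

**Corollary 1.** *For $m\ge c_0\log_2k$, the optimal ratio of a reduction with a deterministic $m$-query decoder is $\Theta(1+(\log k)^2/m)$.*

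Table 1 compares the proved guarantees. Our constants are large, and we have not tried to optimize them.

**Table 1.** Reductions with deterministic decoders.

| Method | Queries | Regret ratio |
|---|---|---|
| Conditional probability tree [3] | $O(\log k)$ | $O(\log^2k)$ |
| $a$-ary tree with PECOC nodes [3] | $O(a\log_ak)$ | $O(\log_a^2k)$ |
| PECOC [4] | $O(k)$ | $4$ |
| Theorem 2, one chain | $O(\log k)$ | $O(\log k)$ |
| Theorem 2, $d$ chains | $O(\log^2k)$ | $O(1)$ |
| Every reduction (Theorem 1) | $m$ | $\Omega((\log^2k)/m)$ |

## 4 Related Work

Two lines of work bear on these results: guarantees assembled from partial problems, and the design and sketching tools used in the proofs.

### 4.1 Partial Views and Learning Reductions

Zhi et al. [1] bound full error by a sum of partial errors when the views are given by existing datasets. Inequality (2) is a similar bound for designed views. Each chain determines the label, and the weights, blocks and median keep the sum small.

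The closest earlier work is that of Beygelzimer et al. [3], which introduced the tree analysis and its interpolation with PECOC. The averaging over linear maps in Lemma 3 is the Hadamard decoding of PECOC [4]. Asymmetric example weights were used in weighted one-against-all [7], and the odds correction in Lemma 2 is the usual correction for resampling [8].

For classification, error-correcting tournaments achieve a constant ratio in logarithmic time through multi-stage training [9]. They predict a label and do not estimate its probability. The survey [5] covers both kinds of reduction.

### 4.2 Optimal Design and Sketching

Step 1 of Lemma 1 is modeled on the Kiefer–Wolfowitz theorem [10], which bounds all leverage scores for one fixed function space. Here the spaces depend on the design distribution itself, which is why we use a fixed-point argument.

Taking medians of hashed frequency estimates goes back to CountSketch [11]. Reed–Solomon codes are used for deterministic point queries in [12]. Those sketches allow an additive error, whereas (1) demands an exact answer from a perfect oracle. The passage from a flagged interval to its parent is a stopping-time decomposition in the style of Calderón and Zygmund.

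## 5 Conclusion

Deterministic decoding cannot combine logarithmic time with a constant regret ratio when the training examples are independent of the learned predictions. The product of the ratio and the number of queries must be $\Omega(\log^2k)$. A median of chains of partial views attains this bound for all budgets from order $\log k$ to order $\log^2k$.

Several variants lie beyond these theorems. If a deterministic trainer is itself limited to $O(\log k)$ examples, our lower bound and the tree place the optimal ratio between orders $\log k$ and $\log^2k$. For randomized decoders with $O(\log k)$ queries and a constant ratio, Theorem 1 shows only that $\log_2\log_2k-O(1)$ random bits are necessary. It would also be useful to find a version of the reduction with practical constants.
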